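# Overlapping neighborhoods versus space partitions: sharp limits for detecting weak regional drift in uniform data

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution-based drift detector compares two windows of a data stream region by region. The NN-DVI detector of Liu, Lu, Liu and Zhang uses overlapping nearest neighbor regions, where conventional detectors use disjoint cells. This paper determines how much the overlap gains and how much room for improvement remains. The results are asymptotic, in a fixed dimension $d$, for windows of Poisson size. The pooled data are uniform on a torus, and the drift consists of many weak regional changes with random positions and signs.

There are three results. The first gives the exact limiting power of the best detector and of NN-DVI. For ball-shaped changes and a matched number of neighbors, no detector can shorten the windows of NN-DVI by more than 6.5%. The second concerns detectors that partition the pooled data without seeing the window labels and then use the absolute imbalances of the cells. For every radially decreasing drift profile, each such detector needs windows at least $0.93\,(27/16)^{d/4}$ times as long as those of optimally tuned NN-DVI. The third constructs a partition within a factor of two of the best one, and shows that the gain from overlap for these profiles is $\Theta(d^{1/4}(27/16)^{d/4})$.

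**Keywords:** concept drift, regional drift, space partitioning, nearest neighbors, asymptotic efficiency

## 1. Introduction

When the distribution of a data stream changes, a model trained on older data may have to be replaced. Small changes are hard to separate from sampling noise, so a detector must collect data before it can react. The window length that it needs is therefore a natural measure of its quality.

Many detectors divide the feature space into cells and add up the discrepancies between the two windows over these cells. Liu et al. [16] proposed a different data model. Their detector, NN-DVI, places a neighborhood around every instance, lets the neighborhoods overlap, and accumulates their absolute imbalances. They argued that this preserves information which a partition discards, and supported the argument with experiments. Two questions remain:

1) Could a better partition close the gap? Experiments compare only particular partitions, and [16] describes the optimization of partitions as an open problem.

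2) Could a different detector do much better than NN-DVI? An answer requires a lower bound against all tests.

This paper answers both questions for the model of Definition 1, which has uniform pooled data and many weak regional changes of a common profile. Within this model:

- The optimal limiting power is found for every bounded profile of compact support (Theorem 1).
- The limiting power of NN-DVI is found, with its symmetrized graph, its instance weights and its exact shuffle mean and variance (Theorem 2). For ball-shaped regions and matched $k$, its efficiency is at least $(\pi-2)^{-1/2}>0.935$.
- A lower bound is proved for every test based on the absolute cell imbalances of a partition that ignores the window labels (Theorem 3). The cells may have any shapes and sizes and may depend on the pooled data.
- For radially decreasing profiles, this bound is attained within a factor of two (Theorem 4). The gain from overlap is then exponential in $d$, and its order does not depend on the profile.

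Section 2 reviews related work and Section 3 gives the definitions. Section 4 proves the four theorems. Section 5 estimates the constant that governs the gain, and Section 6 converts the results into window lengths. Section 7 concludes.

## 2. Literature Review

### 2.1. Partition-based and Neighbor-based Detection

Kifer et al. [14] formalized change detection as a comparison of two windows. Partition-based methods include the kdq-tree detector [7] and QuantTree [5]. The cross-match test [19] uses a partition into pairs. Histogram tests attain the minimax rate over Hölder classes in a fixed dimension [2], so such rates alone do not reveal any advantage of overlap.

For nearest neighbor methods, Bhattacharya [4] and Kanekar [13] study detection thresholds of edge-count tests. Rohde [20] studies multiscale tests for local differences. These statistics differ from that of NN-DVI. The normality argument in [16] treats overlapping neighborhoods as independent, and it is not used here.

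### 2.2. Overlap in Non-Parametric Distribution Analysis

The closest earlier work is one-dimensional. Hall [10] improved the chi-squared test by using overlapping cells, and Rao and Kuo [18] compared overlapping and disjoint spacings. The constant $3/2$, which appears below as $\beta_1^{-2}$, is familiar from such comparisons. They concern specified statistics. We know of no earlier bound that covers all data-dependent partitions of the kind considered here, or that determines the dependence on dimension.

Several ingredients are borrowed:

- The second moment method for mixtures is standard in non-parametric testing [11]. Its use to identify a limiting likelihood ratio follows an idea in [12].
- The factor $\pi-2$ goes back to Fisher's comparison of absolute and squared deviations [8]. The covariance of absolute values used below also appears in the $L^1$ theory of density estimation [9].
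- The partition in Theorem 4 is the ball carving used in nearest neighbor search [1].

## 3. Preliminary

Norms and inner products of functions on $\mathbb R^d$ are those of $L^2(\mathbb R^d)$. The standard normal distribution function is $\Phi$. A level $\alpha\in(0,1)$ is fixed, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Definition 1.** (*Regional Drift*) Fix $d\ge1$ and a bounded measurable profile $g:\mathbb R^d\to\mathbb R$ with compact support and $\|g\|>0$. Divide the torus $(\mathbb R/L\mathbb Z)^d$ into $m=L^d$ unit cubes. In each cube $b$, independently choose a uniform point $c_b$ and a fair sign $\sigma_b$. Put

$$\xi(x)=\sum_b\sigma_b\,g(x-c_b).$$

Given $\xi$, the two windows are independent Poisson processes with intensities $\lambda(1+\delta\xi)/2$ and $\lambda(1-\delta\xi)/2$. Under the null hypothesis, both intensities are $\lambda/2$. All limits are taken with

$$m\to\infty,\qquad \lambda/\log m\to\infty,\qquad \lambda\delta^2\sqrt m\to\tau\in(0,\infty).\tag{1}$$

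The field $\xi$ is uniformly bounded and $\delta\to0$, so the intensities are eventually positive. For large $L$,

$$\mathbb E\,\xi(x)\xi(y)=\Gamma(x-y),\qquad \Gamma(u)=\int g(x)g(x+u)\,dx.$$

The function $\Gamma$ is continuous, has compact support, and satisfies $|\Gamma|\le\Gamma(0)$.

Under both hypotheses, the pooled instances $X_1,\dots,X_N$ form a Poisson process of intensity $\lambda$, independent of $\xi$. Let $Y_j=\pm1$ record the window of $X_j$. Given the positions and $\xi$, these labels are independent. Their means are $\delta\xi(X_j)$ under drift and zero under the null.

**Definition 2.** (*Efficacy*) A detector is a sequence of tests with false alarm probability at most $\alpha+o(1)$. It may know $g,\lambda$ and $\delta$. It has efficacy $\mathcal E$ if its power, averaged over $\xi$, tends to

$$\Phi\big(\tau\mathcal E/\sqrt2-z_\alpha\big).$$

It has efficacy at most $\mathcal E$ if the upper limit of its power is at most this value.

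The expected window length is $\lambda m/2\sim\tau\sqrt m/(2\delta^2)$. For given $m$ and $\delta$, the length needed to reach a prescribed limiting power is thus inversely proportional to the efficacy.

**Definition 3.** [16] (*NN-DVI*) Let $\mathcal K_i$ consist of $i$ and all $j$ such that one of $X_i,X_j$ is among the $k$ nearest neighbors of the other. Definition 13 of [16] can be written as

$$d^{nnps}=\frac1N\sum_i\Big|\sum_{j\in\mathcal K_i}w_{ij}Y_j\Big|,\qquad w_{ij}=\frac{|\mathcal K_j|^{-1}}{\sum_{l\in\mathcal K_i}|\mathcal K_l|^{-1}}.$$

NN-DVI raises an alarm when $d^{nnps}$ exceeds its shuffle mean by $z_\alpha$ shuffle standard deviations. We use the exact shuffle moments, without Monte Carlo error.

**Definition 4.** (*Partition Detector*) A partition detector divides the pooled instances into disjoint cells, using only their positions and independent randomness. For a cell $C$, put $n_C=|C|$ and $D_C=\sum_{j\in C}Y_j$. The decision may be any randomized function of the positions, the partition and the values $|D_C|$.

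**Example 1.** This class includes tests based on $\sum_C|D_C|$, on $\sum_CD_C^2/n_C$, or on the maximum standardized imbalance. It includes the sum of any dissimilarity that is symmetric in the two counts of a cell. It does not include detectors that build the partition from one of the two windows alone.

**Remark.** Some restrictions are necessary. A partition that sees the labels can encode the decision of any test. Signed counts in singleton cells reveal all the data.

**Definition 5.** (*Overlap Function*) Let $B_v$ be the centered ball of volume $v$, and let

$$I_v(u)=\frac{\operatorname{vol}(B_v\cap(B_v+u))}{v},\qquad \psi(r)=\frac2\pi\Big(\sqrt{1-r^2}+r\arcsin r-1\Big).$$

Here $\psi(r)$ is the covariance of $|Z|$ and $|Z'|$ for jointly standard normal variables with correlation $r$. Define

$$\beta_d=\frac{\|I_v\|}{\sqrt v},\qquad \kappa_d=\frac{\|I_v\|}{\sqrt{\pi\int\psi(I_v)}},\qquad A(v)=\frac{\langle\Gamma,I_v\rangle}{\|I_v\|},\qquad A^*=\sup_{v>0}\frac{\langle\Gamma^*,I_v\rangle}{\|I_v\|},$$

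where $\Gamma^*$ is the symmetric decreasing rearrangement of $|\Gamma|$.

By scaling, $\beta_d$ and $\kappa_d$ do not depend on $v$. Also $\int I_v=v$ and $A^*\le\|\Gamma\|$. Since $\pi\psi''(r)=2(1-r^2)^{-1/2}$, the power series of $\pi\psi$ starts with $r^2$ and has nonnegative coefficients. They sum to $\pi-2$, so

$$(\pi-2)^{-1/2}\le\kappa_d\le1.\tag{2}$$

We call a function *radially decreasing* if it is nonnegative, radial and nonincreasing. Convolution preserves this property, because such functions are mixtures of indicators of centered balls. For radially decreasing $g$ we therefore have $\Gamma^*=\Gamma$ and $A^*=\max_vA(v)$. The maximum exists because $A$ is continuous and tends to zero at $0$ and at $\infty$.

Four published results are used.

- **(F1)** Riesz's inequality [15, Theorem 3.7]. For nonnegative integrable functions on $\mathbb R^d$, the integral $\iint f_1(x)f_2(x-y)f_3(y)\,dx\,dy$ does not decrease when all three are replaced by their symmetric decreasing rearrangements.
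- **(F2)** The sharp Young inequality [3]: $\|f*f\|_2\le(16/27)^{d/4}\|f\|_{4/3}^2$.
- **(F3)** A sum of $m$ variables with bounded third absolute moments is asymptotically normal after standardization if its dependency graph has bounded degree and its variance has order $m$ [6].
- **(F4)** A polynomial $f$ of degree $t$ in independent fair signs satisfies $\|f\|_p\le(p-1)^{t/2}\|f\|_2$ for $p\ge2$ [17].

## 4. The Efficacy of Regional Density Comparisons

Section 4.1 provides common tools. Sections 4.2 and 4.3 treat arbitrary detectors and NN-DVI. Sections 4.4 and 4.5 treat partitions.

### 4.1. Statistics Accumulated from Local Terms

Choose $h\to0$, with $1/h$ an integer, so slowly that $\lambda h^{d+2}/\log(m/h^d)\to\infty$. Call the positions *regular* if every grid cube of side $h$ contains between $(1-h)\lambda h^d$ and $(1+h)\lambda h^d$ instances. By the Chernoff bound, this has probability tending to one.

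We condition throughout on an arbitrary sequence of regular configurations. A limit that holds along all such sequences holds uniformly over regular configurations, and can then be averaged over the positions.

Regularity gives $N\sim\lambda m$. Uniformly over convex sets of bounded diameter, the number of instances is $\lambda(\mathrm{vol}+o(1))$. Normalized sums of a uniformly continuous function over instances, or pairs of instances, in such sets likewise approach the corresponding integrals.

We write $\xi_j=\xi(X_j)$ and $\Gamma_{jl}=\Gamma(X_j-X_l)$. The symbols $\mathbb E_0$ and $\mathbb E_1$ refer to the null and to the drift mixture. Implied constants in this section may depend on $d,g,\tau$ and $v$. Note that $\lambda\delta^2=O(m^{-1/2})$.

**Lemma 1.** *Let $S=\sum_bF_b$, where $F_b$ depends only on labels within a bounded distance of cube $b$, $\mathbb E_0F_b=0$, and $\mathbb E_0F_b^8=O(1)$ uniformly. Suppose that*

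$$\frac{\operatorname{Var}_0S}{m}\to\omega^2>0,\qquad \frac1{\lambda m}\sum_{j<l}\Gamma_{jl}\,\mathbb E_0[SY_jY_l]\to\mu.$$

*Then $S/\sqrt m$ converges in law to $N(0,\omega^2)$ under the null and to $N(\tau\mu,\omega^2)$ under drift.*

**Proof.** For a set $J$ of $O(\lambda)$ instances, the likelihood ratio of their labels is

$$\ell_J=\sum_{T\subseteq J}\delta^{|T|}\,\mathbb E\Big[\prod_{j\in T}\xi_j\Big]\prod_{j\in T}Y_j.$$

Terms of odd degree vanish because $\xi$ is symmetric. The part of degree $t$ has squared null norm at most $(O(\lambda\delta^2))^t/t!$. Hence $\|\ell_J-1\|_2=O(m^{-1/2})$, and the terms of degree at least four have total norm $O(m^{-1})$. It follows that

$$\mathbb E_1F_b=\delta^2\sum_{j<l}\Gamma_{jl}\,\mathbb E_0[F_bY_jY_l]+O(m^{-1}).$$

Summing over $b$ gives $\mathbb E_1S/\sqrt m\to\tau\mu$.

By Cauchy–Schwarz, $\mathbb E_1F_b^4=O(1)$, and each covariance of two terms changes by $O(m^{-1/2})$ between the hypotheses. Under either hypothesis, $F_b$ is a function of independent variables attached to nearby cubes and instances. The dependency graph therefore has bounded degree. Thus $\operatorname{Var}_1S/m\to\omega^2$, and (F3) applies. ∎

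**Corollary 1.** *Let $M_{jl}$ be symmetric, uniformly bounded, and zero beyond a bounded distance. Suppose that*

$$\frac1{\lambda^2m}\sum_{j\ne l}M_{jl}^2\to p>0,\qquad \frac1{\lambda^2m}\sum_{j\ne l}M_{jl}\Gamma_{jl}\to q.$$

*Then $\sum_{j\ne l}M_{jl}Y_jY_l$, divided by its null standard deviation, tends to $N(0,1)$ under the null and to $N(\tau q/\sqrt{2p},1)$ under drift. Its upper-tail test has efficacy $q/\sqrt p$.*

**Proof.** Take $F_b=\lambda^{-1}\sum_{j:X_j\in b}\sum_{l\ne j}M_{jl}Y_jY_l$. Its second moment is bounded, and so is its eighth by (F4). Lemma 1 applies with $\omega^2=2p$ and $\mu=q$. ∎

**Lemma 2.** *Let $\ell$ be the likelihood ratio of the data used by a detector. Suppose every subsequence has a further subsequence along which, under the null, $\ell$ converges in law to $\exp(s'Z-s'^2/2)$ for some $s'\in[0,s]$, with $Z$ standard normal. Then the upper limit of the power is at most $\Phi(s-z_\alpha)$.*

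**Proof.** Put $c=\exp(sz_\alpha-s^2/2)$. Every test $\phi$ satisfies

$$\mathbb E_1\phi\le c\,\mathbb E_0\phi+\mathbb E_0(\ell-c)_+.$$

The last term equals $1-\mathbb E_0\min(\ell,c)$, so it converges along each of the stated subsequences. Its limit increases with $s'$, by Jensen's inequality for the exponential Brownian martingale. At $s'=s$ it equals $\Phi(s-z_\alpha)-c\alpha$. Averaging over the positions proves the claim. ∎

### 4.2. A Limit for All Detectors

**Theorem 1.** *In the model of Definition 1, every detector has efficacy at most $\|\Gamma\|$, and this value is attained.*

**Proof.** Put $s=\tau\|\Gamma\|/\sqrt2$. Corollary 1 with $M_{jl}=\Gamma_{jl}$ gives a statistic $T$ with limits $N(0,1)$ and $N(s,1)$. This proves attainment.

Let $\ell$ be the likelihood ratio of all labels, and let $\xi'$ be an independent copy of $\xi$. Then

$$\mathbb E_0\ell^2=\mathbb E\prod_j(1+\delta^2\xi_j\xi'_j)\le\mathbb E\,e^W,\qquad W=\delta^2\sum_j\xi_j\xi'_j.$$

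Grouped by cubes, $W$ is a sum of $m$ centered terms of size $O(m^{-1/2})$, with a dependency graph of bounded degree. Its variance is $\delta^4\sum_{j,l}\Gamma_{jl}^2\to2s^2$, so $W$ tends to $N(0,2s^2)$ by (F3). Split the terms into a bounded number of classes, each consisting of independent terms. Hölder's inequality and Hoeffding's lemma then give $\mathbb E e^{2W}=O(1)$. Hence

$$\limsup\mathbb E_0\ell^2\le e^{s^2}.\tag{3}$$

Let $(Z,\Lambda)$ be a subsequential null limit of $(T,\ell)$. By (3), $\ell$ is uniformly integrable. For bounded continuous $f$, this gives $\mathbb E[f(Z)\Lambda]=\mathbb Ef(Z+s)$, so

$$\mathbb E[\Lambda\mid Z]=e^{sZ-s^2/2}.$$

The right side has second moment $e^{s^2}$, while $\mathbb E\Lambda^2\le e^{s^2}$ by (3). Therefore $\Lambda=e^{sZ-s^2/2}$, and Lemma 2 applies. ∎

### 4.3. The Efficacy of NN-DVI

**Theorem 2.** *In the model of Definition 1, fix $v>0$ and take $k=\lfloor v\lambda\rfloor$. Then NN-DVI has limiting false alarm probability $\alpha$ and efficacy $\kappa_dA(v)$. The same holds if its mean and variance are computed from independent fair labels.*

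**Proof.** Let $\rho$ be the radius of $B_v$. By regularity, all $k$-th neighbor distances are $\rho+o(1)$. Thus $\mathcal K_i$ contains every instance within $\rho-o(1)$ of $X_i$ and none beyond $\rho+o(1)$. Uniformly, $|\mathcal K_i|\sim k$ and $w_{ij}\sim1/k$. Put

$$Z_i=\sqrt k\sum_{j\in\mathcal K_i}w_{ij}Y_j,\qquad F_b=\frac1\lambda\sum_{i:X_i\in b}\big(|Z_i|-\mathbb E_0|Z_i|\big).$$

Then $S=\sum_bF_b$ is an increasing affine function of $d^{nnps}$. The moment condition of Lemma 1 follows from (F4).

Consider two linear forms in fair signs whose coefficient vectors have bounded Euclidean norms and entries tending uniformly to zero. By Lindeberg's theorem and (F4), the expectation of a continuous function of polynomial growth differs by $o(1)$ from its value for normal variables with the same covariance. A subsequence argument makes this uniform. We use this fact twice.

*Variance.* We have $\operatorname{Cov}_0(Z_i,Z_l)=I_v(X_i-X_l)+o(1)$, and the two variables are independent beyond distance $3\rho$. Hence

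$$\omega^2=\lim\frac1{\lambda^2m}\sum_{i,l}\operatorname{Cov}_0(|Z_i|,|Z_l|)=\int\psi(I_v).$$

*Mean shift.* Take $\xi$ independent of the null labels and put $W_i=\lambda^{-1/2}\sum_{j\in\mathcal K_i}\xi_jY_j$. Expanding the square gives

$$\sum_{j<l}\Gamma_{jl}\,\mathbb E_0[|Z_i|Y_jY_l]=\frac\lambda2\,\mathbb E_\xi\operatorname{Cov}_0(|Z_i|,W_i^2).$$

For centered jointly normal $Z,W$ with $\operatorname{Var}Z=1$, we have $\operatorname{Cov}(|Z|,W^2)=\sqrt{2/\pi}\,\operatorname{Cov}(Z,W)^2$. Moreover,

$$\mathbb E_\xi\operatorname{Cov}_0(Z_i,W_i)^2=\frac k\lambda\sum_{j,l\in\mathcal K_i}w_{ij}w_{il}\Gamma_{jl}\to\frac1v\iint_{B_v\times B_v}\Gamma(x-y)\,dx\,dy=\langle\Gamma,I_v\rangle.$$

Thus $\mu=\langle\Gamma,I_v\rangle/\sqrt{2\pi}$ and $\mu/\omega=\kappa_dA(v)/\sqrt2$. Lemma 1 proves the theorem for calibration by independent labels.

*Shuffling.* The shuffle law is the null law conditioned on $D=\sum_jY_j$. Suppose $f$ depends on at most $q$ labels and its multilinear expansion has no terms of degree below $t$. Conditioning on $D$ averages over permutations. By Cauchy–Schwarz, this multiplies the squared norm of the part of degree $r$ by at most $\binom qr/\binom Nr\le(q/N)^r$. Hence

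$$\|\mathbb E_0[f\mid D]\|_2\le(q/N)^{t/2}\|f\|_2.\tag{4}$$

Each $F_b$ is even and centered, and has $q/N=O(1/m)$. So (4) with $t=2$ gives $\|\mathbb E_0[S\mid D]\|_2=O(1)$.

Now expand $S^2-\mathbb E_0S^2$ over pairs of cubes. Apply (4) with $t=2$ to the $O(m)$ pairs that share labels, and with $t=4$ to the others. This gives

$$\|\mathbb E_0[S^2\mid D]-\mathbb E_0S^2\|_2=O(1).$$

The shuffle threshold for $S/\sqrt m$ therefore tends to $z_\alpha\omega$ in null probability. By (3), it does so under drift as well. ∎

### 4.4. A Lower Bound for Space Partitions

The proof has two parts. Lemmas 3 and 4 bound the signal that disjoint cells can contain. Lemma 5 shows that no processing of their absolute imbalances extracts more.

**Lemma 3.** *If $f:\mathbb R^d\to[0,1]$ has integral $v$, then*

$$\iint|\Gamma(x-y)|f(x)f(y)\,dx\,dy\le\beta_dA^*v^{3/2}.$$

**Proof.** By (F1), replace $|\Gamma|$ and $f$ by $\Gamma^*$ and $f^*$. The convolution of $\Gamma^*$ with $f^*$ is radially decreasing. Among functions with values in $[0,1]$ and integral $v$, its inner product is therefore largest with $1_{B_v}$. Replace one copy of $f^*$ by $1_{B_v}$, and then the other. The resulting integral is $v\langle\Gamma^*,I_v\rangle\le vA^*\|I_v\|=\beta_dA^*v^{3/2}$. ∎

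Fix an arbitrary sequence of partitions of the instances. Singleton cells carry no information and are omitted. Put

$$\gamma_C=\sqrt{\frac{n_C}{2(n_C-1)}}\le1,\qquad H_C=\gamma_C\Big(\frac{D_C^2}{n_C}-1\Big),\qquad \bar u_C=\mathbb E_1H_C=\frac{\gamma_C\delta^2}{n_C}\sum_{\substack{j,l\in C\\j\ne l}}\Gamma_{jl}.$$

Under the null, the $H_C$ are independent, with mean zero, variance one and bounded fourth moments. Vectors indexed by cells carry the Euclidean norm $|\cdot|$.

**Lemma 4.** *We have $\max_C|\bar u_C|\to0$ and $\limsup|\bar u|\le\tau\beta_dA^*/\sqrt2$.*

**Proof.** The first claim follows from $\sum_l|\Gamma_{jl}|=O(\lambda)$.

Put $v_C=n_C/\lambda$. On each grid cube of side $h$, let $f_C$ be the number of instances of $C$ in that cube divided by $\lambda h^d$. Then $0\le f_C\le1+h$ and $\int f_C=v_C$. Uniform continuity and compact support of $\Gamma$ give

$$\frac1{\lambda^2}\sum_{j,l\in C}|\Gamma_{jl}|=\iint|\Gamma(x-y)|f_C(x)f_C(y)\,dx\,dy+o(1)\,v_C,$$

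uniformly in $C$. The integral is over the torus and is $O(v_C)$.

Cut the torus open along a uniformly translated fundamental cube. A pair within the range of $\Gamma$ is separated with probability $O(1/L)$. Some cut therefore removes only $O(v_C/L)$ from the integral. Applying Lemma 3 to $f_C/(1+h)$ gives

$$\frac1{\lambda^2}\sum_{j,l\in C}|\Gamma_{jl}|\le\sqrt{1+h}\,\beta_dA^*v_C^{3/2}+\varepsilon v_C,\tag{5}$$

where $\varepsilon\to0$ does not depend on $C$. Enlarge $\varepsilon$ if necessary so that $\varepsilon\lambda\to\infty$.

If $v_C\ge\varepsilon$, then $\varepsilon v_C\le\sqrt\varepsilon\,v_C^{3/2}$ and $\gamma_C^2=1/2+o(1)$. If $v_C<\varepsilon$, the bound $|\Gamma|\le\Gamma(0)$ gives $|\bar u_C|\le\lambda\delta^2\Gamma(0)\sqrt{\varepsilon v_C}$. In both cases,

$$\bar u_C^2\le(\lambda\delta^2)^2\big(\tfrac12(\beta_dA^*)^2+o(1)\big)v_C.$$

The cells are disjoint, so $\sum_Cv_C\le N/\lambda\sim m$. Summing proves the lemma. ∎

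**Lemma 5.** *If $|\bar u|\to s$, then the likelihood ratio $\ell$ of $(|D_C|)_C$ converges in null law to $\exp(sZ-s^2/2)$.*

**Proof.** We compare $\ell$ with $\ell^*=\prod_C(1+\bar u_CH_C)$.

*Step 1: expansion.* Put $\eta_j=\delta\xi_j$, and let $e_t$ be the elementary symmetric polynomial of degree $t$. For $t\le n_C$, define

$$H_{C,t}=\binom{n_C}{t}^{-1/2}e_t\big((Y_j)_{j\in C}\big),\qquad u_{C,t}=\binom{n_C}{t}^{-1/2}e_t\big((\eta_j)_{j\in C}\big).$$

For each cell, the $H_{C,t}$ are orthonormal under the null, and $H_{C,2}=H_C$. Conditioning on $|D_C|$ averages over permutations of the labels in $C$ and over their simultaneous reversal. Hence

$$\ell=\mathbb E_\xi\prod_C\Big(1+\sum_{t\ge2,\ t\text{ even}}u_{C,t}H_{C,t}\Big).\tag{6}$$

Put

$$a_C=n_C^{-1/2}\sum_{j\in C}\eta_j,\qquad r_C^2=n_C^{-1}\sum_{j\in C}\eta_j^2,\qquad \theta_C=|a_C|+r_C.$$

Then $u_C:=u_{C,2}=\gamma_C(a_C^2-r_C^2)$ has mean $\bar u_C$. For complex $z$,

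$$\Big|\prod_{j\in C}(1+z\eta_j)\Big|\le\exp\Big(|z|\sqrt{n_C}\,|a_C|+\tfrac12|z|^2n_Cr_C^2\Big).$$

If $\theta_C>0$, this is at most $\exp(t)$ on the circle $|z|=\sqrt{t/n_C}/\theta_C$. Cauchy's coefficient estimate and $\binom nt\ge(n/t)^t$ now give

$$|u_{C,t}|\le(3\theta_C)^t.\tag{7}$$

The same bound is trivial if $\theta_C=0$.

*Step 2: moments.* Write $a=\sum_bV_b$, where the independent random vectors $V_b$ have coordinates

$$V_{bC}=\delta\sigma_b\,n_C^{-1/2}\sum_{j\in C}g(X_j-c_b).$$

Each region contains $O(\lambda)$ instances, and each instance lies in $O(1)$ regions. Consequently,

$$|V_b|^2=O(\lambda\delta^2),\qquad \sum_bV_{bC}^2=O(\lambda\delta^2),\qquad \|\operatorname{Cov}(a)\|_{op}=O(\lambda\delta^2).\tag{8}$$

The first bound is Bessel's inequality for the orthonormal vectors $1_C/\sqrt{n_C}$. The second follows by bounding the sum by $\max_b|V_{bC}|\sum_b|V_{bC}|$. The third uses the same orthonormal vectors and $\sum_l|\Gamma_{jl}|=O(\lambda)$.

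In particular, $\sum_C\mathbb Ea_C^2=O(m\lambda\delta^2)$. Conditioning on the centers and applying (F4) to the signs gives

$$\sum_C\mathbb Ea_C^4=O\big(m(\lambda\delta^2)^2\big)=O(1),\qquad \sum_C\mathbb Ea_C^6=O(m^{-1/2}).$$

Also $\sum_Cr_C^4=O(N\delta^4)=O(1/\lambda)$ for every $\xi$. Thus $\mathbb E\sum_C\theta_C^4=O(1)$, $\mathbb E|u|^2=O(1)$, and $\max_C\theta_C\to0$ in probability.

*Step 3: concentration.* For a fixed vector $y$, let $M=\operatorname{diag}(y_C\gamma_C)$ and $\Sigma=\operatorname{Cov}(a)$. Expand $a^\top Ma$ over pairs $b,b'$. By (8), the terms with $b=b'$ have total variance at most

$$\sum_b\mathbb E\Big[|V_b|^2\sum_Cy_C^2V_{bC}^2\Big]=O(|y|^2/m).$$

The terms belonging to distinct unordered pairs $b\ne b'$ are uncorrelated. Their total variance is at most $2\operatorname{tr}(M\Sigma M\Sigma)=O(|y|^2/m)$. The contribution of the $r_C^2$ to $\langle y,u\rangle$ is $O(|y|/\sqrt\lambda)$ for every $\xi$. Hence $\operatorname{Var}\langle y,u\rangle=o(1)|y|^2$, uniformly in $y$.

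Let $u'$ be an independent copy of $u$. Apply this estimate with $y=\bar u$ and, conditionally on $u'$, with $y=u'$. We obtain

$$\langle u,\bar u\rangle\to s^2,\qquad \langle u,u'\rangle\to s^2\quad\text{in probability}.\tag{9}$$

*Step 4: comparison.* Fix $R>0$. Let $G$ be the event that $\sum_C\theta_C^4\le R$ and $\max_C\theta_C\le\zeta$, where $\zeta\to0$ sufficiently slowly. By Step 2,

$$p:=\mathbb P(G)\ge1-O(1/R)-o(1).$$

Let $\ell_G$ be (6) with the factor $1_G$ inside the expectation. When both $\xi$ and $\xi'$ lie in $G$, (7) gives

$$\prod_C\Big(1+\sum_{t\ge2,\ t\text{ even}}u_{C,t}u'_{C,t}\Big)=\exp\big(\langle u,u'\rangle+O(R\zeta^4)\big),$$

and $|\langle u,u'\rangle|=O(R)$. Similarly, $\prod_C(1+u_C\bar u_C)=\exp(\langle u,\bar u\rangle+o(1))$ is bounded on $G$. Orthonormality, (9) and bounded convergence yield

$$\mathbb E_0\ell_G^2=p^2e^{s^2}+o(1),\qquad \mathbb E_0\ell_G\ell^*=pe^{s^2}+o(1),\qquad \mathbb E_0(\ell^*)^2=e^{s^2}+o(1).$$

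Hence $\ell_G-p\ell^*\to0$ in $L^2$. Since $\mathbb E_0|\ell-\ell_G|=1-p$, letting $R\to\infty$ shows that $\ell-\ell^*\to0$ in $L^1$.

Finally, $\sum_C\bar u_C^4\to0$ by Lemma 4. So $\sum_C\bar u_CH_C$ tends to $N(0,s^2)$ by Lyapunov's theorem. In probability, $\sum_C\bar u_C^2H_C^2\to s^2$ and $\max_C|\bar u_CH_C|\to0$. Expanding $\log\ell^*$ gives the stated limit. ∎

**Theorem 3.** *In the model of Definition 1, every partition detector has efficacy at most $\beta_dA^*$, and hence at most $\beta_d\|\Gamma\|$.*

**Proof.** Condition also on the partition. Given the positions, it is independent of $\xi$ and the labels. By Lemma 4, every subsequence has a further subsequence on which $|\bar u|$ converges to a value at most $\tau\beta_dA^*/\sqrt2$. Apply Lemmas 5 and 2. ∎

### 4.5. A Partition That Nearly Attains the Bound

**Theorem 4.** *In the model of Definition 1 with radially decreasing $g$, some partition detector has efficacy at least $\beta_dA^*/2$.*

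**Proof.** Choose $v$ with $A(v)=A^*$. Let balls of volume $v$ arrive on the torus according to a homogeneous Poisson process in space and time. Assign each instance to the first ball that covers it.

Let $M_{jl}$ indicate that $j$ and $l$ share a cell. This happens exactly when the first ball that covers either instance covers both. Hence

$$\mathbb EM_{jl}=J(X_j-X_l),\qquad J=\frac{I_v}{2-I_v},\qquad \frac{I_v}2\le J\le I_v.$$

The variable $M_{jl}$ depends only on balls centered near these two instances. The two normalized sums in Corollary 1 therefore have variance $O(1/m)$. They converge in probability to $p=\int J$ and $q=\langle\Gamma,J\rangle$.

The statistic $\sum_{j\ne l}M_{jl}Y_jY_l=\sum_C(D_C^2-n_C)$ defines a partition detector. Since $\Gamma\ge0$, its efficacy is

$$\frac{\langle\Gamma,J\rangle}{\sqrt{\int J}}\ge\frac{\langle\Gamma,I_v\rangle}{2\sqrt v}=\frac{\beta_dA^*}{2}.\qquad∎$$

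## 5. An Indicator of the Loss from Partitioning

Theorems 3 and 4 identify $\beta_d$ as the loss caused by disjoint cells. Its square is the probability that $U_1+U_2-U_3$ lies in a centered ball when $U_1,U_2,U_3$ are independent and uniform in that ball.

**Lemma 6.** *For all $d\ge1$, $\beta_d\le(16/27)^{d/4}$. As $d\to\infty$,*

$$\beta_d=\Theta\big(d^{-1/4}(16/27)^{d/4}\big),\qquad \kappa_d\to1.$$

**Proof.** The first claim is (F2) applied to $1_{B_v}$.

For the ball of radius one, write $I(r)$ for the overlap function at distance $r$. Then

$$I(r)=b_d\int_{r/2}^1(1-x^2)^{(d-1)/2}dx,\qquad \beta_d^2=d\int_0^2I(r)^2r^{d-1}dr,\tag{10}$$

where $b_d=\Theta(\sqrt d)$ makes $I(0)=1$. Inserting the factor $2x/r\ge1$ in the first integral gives

$$I(r)=O\big(d^{-1/2}r^{-1}(1-r^2/4)^{(d+1)/2}\big).$$

For $r\in[1,3/2]$, integrating only over $[r/2,\ r/2+1/(8d)]$ gives a lower bound of the same order.

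Put $\varphi(r)=r(1-r^2/4)$. For $d\ge3$ and absolute positive constants $c_1,c_2$, it follows that

$$c_1\int_1^{3/2}\varphi(r)^d\,dr\le\beta_d^2\le c_2\int_0^2\varphi(r)^{d-3}\,dr.$$

The function $\varphi$ has a unique, nondegenerate maximum $\sqrt{16/27}$ at $r=2/\sqrt3$. By Laplace's method, both integrals have order $d^{-1/2}(16/27)^{d/2}$.

The same bounds show that all but a vanishing fraction of $\|I\|^2$ comes from radii in $[1,3/2]$. There $I\to0$ uniformly. The ratio $\pi\psi(x)/x^2$ is bounded and tends to one as $x\to0$, so $\kappa_d\to1$. ∎

## 6. Evaluation of Window Lengths

The evaluation is analytic. All comparisons use the model of Definition 1, the same drift, and the same limiting level and power. The limit (1) is taken with $d$ fixed.

### 6.1. NN-DVI against All Detectors

**Corollary 2.** *Let $g=1_{B_v}$ and $k=\lfloor v\lambda\rfloor$. The shortest windows achievable by any detector are $\kappa_d$ times as long as those of NN-DVI. The possible saving is below 6.5% in every dimension and tends to zero as $d\to\infty$.*

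**Proof.** Here $\Gamma=vI_v$, so $A(v)=\|\Gamma\|$. Apply Theorems 1 and 2, inequality (2) and Lemma 6. ∎

For any other profile with $A(v)>0$, the same theorems give the exact ratio $\kappa_dA(v)/\|\Gamma\|$.

### 6.2. NN-DVI against Space Partitions

**Corollary 3.** *Let $g$ be radially decreasing, and tune NN-DVI with a volume that maximizes $A(v)$. Let $R_d$ be the infimum, over partition detectors, of their required window length divided by that of NN-DVI. Then*

$$\frac{\kappa_d}{\beta_d}\le R_d\le\frac{2\kappa_d}{\beta_d}.$$

*In particular, $R_d\ge0.93\,(27/16)^{d/4}$ and $R_d=\Theta(d^{1/4}(27/16)^{d/4})$, with constants independent of $g$.*

**Proof.** Combine Theorems 2–4 with (2) and Lemma 6. ∎

Table 1 uses (10) for $d\le3$ and the first bound of Lemma 6 otherwise.

**Table 1:** Lower bounds on the window ratio $R_d$.

| $d$ | $\beta_d^2$ | $R_d$ is at least |
|---|---|---|
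| 1 | $2/3$ | 1.14 |
| 2 | $1-16/(3\pi^2)$ | 1.38 |
| 3 | $34/105$ | 1.64 |
| 20 | at most $(16/27)^{10}$ | 12 |
| 50 | at most $(16/27)^{25}$ | 640 |

**Remark.** Lemma 4 also limits ensembles of chi-squared statistics. Take a fixed number $T$ of partitions and form $\sum_Cw_CH_C$ over all their cells. Suppose the partitions and the weights $w_C\ge0$ are chosen without the labels. The $H_C$ have nonnegative null covariances, so the null variance is at least $\sum_Cw_C^2$. By Cauchy–Schwarz, the standardized mean shift is at most $\sqrt T\,\tau\beta_dA^*/\sqrt2+o(1)$. In the setting of Corollary 3, matching the shift of NN-DVI therefore requires

$$T\ge(\kappa_d/\beta_d)^2=\Theta\big(\sqrt d\,(27/16)^{d/2}\big).$$

## 7. Conclusions and Further Work

For many weak, radially decreasing changes in uniform pooled data, overlap gives optimally tuned NN-DVI an advantage over all partition detectors of Definition 4. The advantage has exact order $d^{1/4}(27/16)^{d/4}$. For ball-shaped changes and matched $k$, NN-DVI is within 6.5% of the best possible window length.

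These conclusions are asymptotic, and the sample sizes at which they become accurate may grow rapidly with $d$. They also assume that $k$ is tuned to the scale of the drift, and they do not justify the rule for selecting $k$ in [16]. Further work could address an unknown scale, non-uniform pooled densities, and partitions learned from the reference window alone.
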